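# Maximal $L^p$ regularity for the composition of two resolvents of nonlinear Dirichlet forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $1<p<+\infty$ and let $f$ and $g$ be nonlinear Dirichlet forms, that is, proper lower semicontinuous convex functions on $L^2$ that satisfy the Bénilan–Crandall contraction inequality. We prove a maximal $L^p$ regularity estimate for the method that alternates between the resolvents of $\partial f$ and $\partial g$. In particular, its steps are $O(1/n)$ in $L^p$ whenever a fixed point lies at finite $L^p$ distance from the starting point. For a single form we find the best constant: a solution of $u'+a=e$, $a\in\partial f(u)$, which starts at a minimizer of $f$ and has $e\in L^2\cap L^p$, satisfies $\|u'-a\|_p\le\max\{p-1,1/(p-1)\}\|e\|_p$ in space-time. No growth, smoothness, or homogeneity is assumed. This extends to nonlinear Dirichlet forms the theorems of Stein and Lamberton on symmetric Markov semigroups.

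**2020 Mathematics Subject Classification:** 47H05, 47H20, 47J25, 35B65, 31C25.

**Keywords:** Alternating minimization, Burkholder function, gradient flow, maximal regularity, nonlinear Dirichlet form, proximity operator, resolvent.

## 1 Introduction

In this paper, $(\Omega,\mu)$ is a $\sigma$-finite measure space and $\mathcal H$ is the real space $L^2(\mu)$, with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. We fix $p\in\,]1,+\infty[$ and set $p^*=\max\{p,p/(p-1)\}$. The norm $\|\cdot\|_p$ may take the value $+\infty$. Let $\mathcal D$ be the class of proper lower semicontinuous convex functions $f\colon\mathcal H\to\,]-\infty,+\infty]$ such that

$$(\forall (x,y)\in\mathcal H^2)\quad f\big(x-\pi(x-y)\big)+f\big(y+\pi(x-y)\big)\le f(x)+f(y) \tag{1}$$

for every nondecreasing $1$-Lipschitz function $\pi\colon\mathbb R\to\mathbb R$ with $\pi(0)=0$. Its members are the nonlinear Dirichlet forms [8, 16]. Given $f$ and $g$ in $\mathcal D$, $\gamma\in\,]0,+\infty[$, and perturbations $b_n$ and $c_n$ in $\mathcal H$, we study the iteration

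$$x_0\in\mathcal H\quad\text{and}\quad(\forall n\in\mathbb N)\quad y_n=\operatorname{prox}_{\gamma g}(x_n+b_n),\quad x_{n+1}=\operatorname{prox}_{\gamma f}(y_n+c_n), \tag{2}$$

where $\operatorname{prox}_{\gamma f}=(\operatorname{Id}+\gamma\partial f)^{-1}$. For $g=0$, this is the implicit Euler scheme for

$$u'(t)+\partial f(u(t))\ni e(t). \tag{3}$$

Bauschke, Combettes, and Reich analyzed the unperturbed method in Hilbert space and asked what can be said in Banach spaces [5, Remarks 3.4(iii) and 4.7(iii)]. The class $\mathcal D$ is a natural setting for this question, because its proximity operators are also resolvents of accretive operators in every $L^p$.

Two theories suggest an answer. For $p=2$ and any convex $f$, Brézis showed that $u'$ is square integrable along with $e$, and that $\|u'(t)\|=O(1/t)$ when $e=0$ and $f$ has a minimizer [10, 11]. For quadratic $f\in\mathcal D$ and any $p$, the corresponding statements are theorems of Lamberton [21] and Stein [24]. The first theory rests on a Hilbertian energy identity and the second on linearity.

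We prove both statements for every $f\in\mathcal D$ and every $p\in\,]1,+\infty[$, and we prove them for the splitting method (2). The idea is to follow the orbit by a second sequence whose speed is limited pointwise to a level $\lambda$, and to use its increments as test functions. We follow the orbit forward in time when $p<2$ and backward when $p>2$.

Section 2 collects the tools. Section 3 establishes maximal regularity for (2) and deduces primal and dual rates of convergence in $L^p$. Section 4 treats a single resolvent, for which we obtain the best constant and a weak type estimate in $L^1$, and gives applications to parabolic equations.

## 2 Auxiliary results

The symbol $C_p$ denotes constants that depend only on $p$, and $\alpha\lesssim\beta$ means $\alpha\le C_p\beta$. For $\lambda>0$, we set $\tau_\lambda(t)=\max\{-\lambda,\min\{t,\lambda\}\}$. The class $\mathcal D$ is stable under positive multiples, translations of the variable, and addition of continuous affine functions.

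**Example 2.1** The following functions satisfy (1).

(i) Every symmetric Dirichlet form. By the parallelogram law, (1) says that the normal contraction $\operatorname{Id}-2\pi$ does not increase the form.

(ii) The function equal to $\int_\Omega F(\xi,\nabla x(\xi))\,d\xi$ on $W_0^{1,m}(\Omega)\cap\mathcal H$ and to $+\infty$ elsewhere, where $\Omega\subset\mathbb R^d$ is open and $F\ge0$ is a convex normal integrand. Indeed, the operation in (1) replaces $(\nabla x,\nabla y)$ by $((1-\theta)\nabla x+\theta\nabla y,\ \theta\nabla x+(1-\theta)\nabla y)$, with $\theta(\xi)\in[0,1]$.

(iii) For the same reason, integrals of convex functions of the values $x(\xi)$ or of the differences $x(\xi)-x(\eta)$. This includes graph energies, obstacles, and monotonicity or Lipschitz constraints.

The next property is known from [8].

**Fact 2.2** *Let $f\in\mathcal D$, let $(x,y)\in\mathcal H^2$, and set $d=\operatorname{prox}_fx-\operatorname{prox}_fy$. Then $\|d\|_p\le\|(1-\theta)d+\theta(x-y)\|_p$ for every $\theta\in[0,1]$. In particular, $\|d\|_p\le\|x-y\|_p$.*

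*Proof.* By (1) and two subgradient inequalities, $\langle x-y-d\mid\pi(d)\rangle\ge0$ for every nondecreasing Lipschitz $\pi$ with $\pi(0)=0$. If moreover $|\pi(t)|\le|t|^{p-1}$, then $|\pi(t)|^{p/(p-1)}\le t\pi(t)$. Hölder's inequality therefore gives $\langle d\mid\pi(d)\rangle^{1/p}\le\|(1-\theta)d+\theta(x-y)\|_p$. Now let $|\pi(t)|$ increase to $|t|^{p-1}$. $\square$

Every further use of (1) goes through the following lemma.

**Lemma 2.3** *Let $f\in\mathcal D$, $\lambda>0$, $a\in\partial f(x)$, and $\{x',w\}\subset\operatorname{dom}f$. Set $w'=w+\tau_\lambda(x'-w)$ and $z'=x'-w'$. Then $w'\in\operatorname{dom}f$, $z'\in L^1$,*

$$|w'-w|\le\lambda,\qquad (w'-w)z'=\lambda|z'|, \tag{4}$$

*and*

$$f(x)-f(x')+f(w')-f(w)\le\langle a\mid x-x'+w'-w\rangle. \tag{5}$$

*Proof.* The definition of $\tau_\lambda$ gives (4) and $|z'|\le(x'-w)^2/\lambda$. By (1), $f(x'-w'+w)+f(w')\le f(x')+f(w)$. Combine this with $f(x'-w'+w)\ge f(x)+\langle a\mid x'-w'+w-x\rangle$. $\square$

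**Fact 2.4** (Burkholder [13, 14]; see also [19, Chapter 4])

(i) *For all real numbers $X$ and $Y$,*
$$|Y|^p-(p^*-1)^p|X|^p\le p(1-1/p^*)^{p-1}\big(|Y|-(p^*-1)|X|\big)\big(|X|+|Y|\big)^{p-1}.$$

(ii) *Let $(\rho_j)$ be independent symmetric random signs. The least $C$ such that $\|\sum\varepsilon_jd_j\|_p\le C\|\sum d_j\|_p$ for all finite real sequences $d_j=\phi_j(\rho_1,\dots,\rho_{j-1})\rho_j$ and all $\varepsilon_j\in\{-1,1\}$ is $p^*-1$.*

**Fact 2.5** ([11, Théorème 3.6], [4, section 4.1]) *Let $f\in\mathcal D$, $T>0$, $e\in L^2(0,T;\mathcal H)$, and $u_0\in\overline{\operatorname{dom}}\,f$.*

(i) *There is a unique $u\in C([0,T];\mathcal H)$, locally absolutely continuous on $]0,T]$, which satisfies $u(0)=u_0$ and (3) almost everywhere. If $u_0\in\operatorname{dom}f$, then $u'\in L^2(0,T;\mathcal H)$ and*
$$\int_0^T\|u'\|^2=\int_0^T\langle e\mid u'\rangle+f(u_0)-f(u(T)). \tag{6}$$

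(ii) *Let $T/\gamma$ be an integer, and set $x_0=u_0$ and $x_{n+1}=\operatorname{prox}_{\gamma f}\big(x_n+\int_{n\gamma}^{(n+1)\gamma}e\big)$. Let $u_\gamma$ be the piecewise affine function with $u_\gamma(n\gamma)=x_n$. Then $u_\gamma\to u$ in $C([0,T];\mathcal H)$ as $\gamma\to0$.*

## 3 The composition of two resolvents

### 3.1 Forward and backward inequalities

Let $\hat x$ and $r$ in $\mathcal H$ satisfy

$$\hat x=\operatorname{prox}_{\gamma f}(\hat y+r),\quad\text{where}\quad\hat y=\operatorname{prox}_{\gamma g}\hat x. \tag{7}$$

Such an $r$ exists for every $\hat x\in\operatorname{dom}\partial f$. One can take $r=0$ exactly when $\hat x$ is a fixed point of $\operatorname{prox}_{\gamma f}\operatorname{prox}_{\gamma g}$.

We merge the two sequences in (2) by setting $s_{2n}=x_n-\hat x$, $s_{2n+1}=y_n-\hat y$, $e_{2n+1}=b_n$, $e_{2n+2}=c_n-r$, and

$$f_k(s)=\begin{cases}\gamma g(\hat y+s)-\gamma g(\hat y)-\langle\hat x-\hat y\mid s\rangle,&k\text{ odd};\\ \gamma f(\hat x+s)-\gamma f(\hat x)-\langle\hat y+r-\hat x\mid s\rangle,&k\text{ even}.\end{cases}$$

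Then $f_k\in\mathcal D$, $f_k\ge0=f_k(0)$, and

$$(\forall k\ge1)\quad a_k:=e_k+s_{k-1}-s_k\in\partial f_k(s_k). \tag{8}$$

We wish to estimate $v_k=s_k-s_{k-2}$. For a sequence $w=(w_k)$ with $w_k\in\operatorname{dom}f_k$, we write

$$z_k=s_k-w_k,\qquad\omega_k=w_k-w_{k-2},\qquad\zeta_k=z_k-z_{k-2}=v_k-\omega_k.$$

The objective function of [5, section 4] takes the form

$$\Phi_k(w)=f_k(w_k)+f_{k-1}(w_{k-1})+\tfrac12\|w_k-w_{k-1}\|^2\ge0.$$

Since $f_k=f_{k-2}$,

$$\Phi_k(w)-\Phi_{k-1}(w)=f_k(w_k)-f_k(w_{k-2})+\langle w_k-w_{k-1}\mid\omega_k\rangle-\tfrac12\|\omega_k\|^2. \tag{9}$$

**Proposition 3.1** *Let $\lambda>0$, $j\ge2$, $w_{j-1}\in\operatorname{dom}f_{j-1}$, and $w_j\in\operatorname{dom}f_j$, with $z_j\in L^1$. For $k>j$, set $w_k=w_{k-2}+\tau_\lambda(s_k-w_{k-2})$. Then, for every $K>j$,*

$$\frac12\sum_{k=j+1}^K\|\omega_k\|^2\le\sum_{k=j+1}^K\langle e_k\mid\omega_k\rangle+\Phi_j(w)+\lambda\|z_j\|_1. \tag{10}$$

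*Proof.* Lemma 2.3 with $x=x'=s_k$ gives $f_k(w_k)-f_k(w_{k-2})\le\langle a_k\mid\omega_k\rangle$. Hence, by (9), (8), and (4),

$$\Phi_k(w)-\Phi_{k-1}(w)+\tfrac12\|\omega_k\|^2\le\langle e_k+z_{k-1}-z_k\mid\omega_k\rangle\le\langle e_k\mid\omega_k\rangle+\lambda\|z_{k-1}\|_1-\lambda\|z_k\|_1.$$

Sum over $k$. $\square$

**Proposition 3.2** *Let $\lambda>0$ and $K\ge4$. Set $w_K=s_K$, $w_{K-1}=s_{K-1}$, and*

$$w_{k-2}=w_k+\tau_\lambda(s_{k-2}-w_k)\qquad(k=K,K-1,\dots,3). \tag{11}$$

*For $2\le k\le K$, set $\Theta_k=\Phi_k(s)-\Phi_k(w)-\lambda\|z_{k-1}\|_1$. Then $\Theta_K=0$ and, for $3\le k\le K$:*

(i) $\frac12\|\zeta_k\|^2\le\langle e_k\mid\zeta_k\rangle+\Theta_{k-1}-\Theta_k$.

(ii) $\Theta_k\le\langle e_k\mid z_k\rangle+\langle e_{k-1}\mid z_{k-1}\rangle-\langle\zeta_k\mid z_{k-1}\rangle$.

*Proof.* By Lemma 2.3, all the terms are finite.

(i): Apply Lemma 2.3 with $(x,x',w,w')=(s_k,s_{k-2},w_k,w_{k-2})$. We obtain $\omega_kz_{k-2}=-\lambda|z_{k-2}|$ and

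$$f_k(s_k)-f_k(s_{k-2})-f_k(w_k)+f_k(w_{k-2})\le\langle a_k\mid\zeta_k\rangle.$$

Subtract (9) for $w$ from (9) for $s$, and use (8) and $v_k=\zeta_k+\omega_k$. This gives

$$\begin{aligned}\big(\Phi_k(s)-\Phi_k(w)\big)&-\big(\Phi_{k-1}(s)-\Phi_{k-1}(w)\big)\\&\le\langle e_k\mid\zeta_k\rangle+\langle z_k-z_{k-1}\mid\omega_k\rangle-\tfrac12\|v_k\|^2+\tfrac12\|\omega_k\|^2\\&=\langle e_k\mid\zeta_k\rangle-\tfrac12\|\zeta_k\|^2+\langle z_{k-2}-z_{k-1}\mid\omega_k\rangle.\end{aligned}$$

The last term is at most $\lambda\|z_{k-1}\|_1-\lambda\|z_{k-2}\|_1$.

(ii): By convexity and (8),

$$\begin{aligned}\Phi_k(s)-\Phi_k(w)&\le\langle a_k\mid z_k\rangle+\langle a_{k-1}\mid z_{k-1}\rangle+\langle s_k-s_{k-1}\mid z_k-z_{k-1}\rangle\\&=\langle e_k\mid z_k\rangle+\langle e_{k-1}-v_k\mid z_{k-1}\rangle.\end{aligned}$$

It remains to use $|v_k-\zeta_k|\le\lambda$. $\square$

For a real sequence $(\alpha_k)_{k\le K}$, define the forward maximal function

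$$(\mathsf M\alpha)_k=\max_{l\ge0,\ k+2l\le K}\ \frac1{l+1}\sum_{i=0}^l|\alpha_{k+2i}|,$$

with the value $0$ for $k>K$. The Hardy–Littlewood theorem [18] states that $\sum_k(\mathsf M\alpha)_k^p\lesssim\sum_k|\alpha_k|^p$.

**Lemma 3.3** *For the sequence (11) and $1\le k\le K$, the following hold pointwise on $\Omega$.*

(i) *If $z_k\ne0$, then $(\mathsf Mv)_{k+2}>\lambda$.*

(ii) $|z_k|\le3(\mathsf Ms)_k+|s_{K-1}|+|s_K|$.

*Proof.* (i): Suppose, say, that $z_k>0$. Since $z_{K-1}=z_K=0$, there is a least $l\ge1$ such that $z_{k+2l}\le0$. By (4), $w_k-w_{k+2l}=l\lambda$. Thus $s_k-s_{k+2l}>l\lambda$.

(ii): If no $l\ge1$ with $k+2l\le K$ satisfies $|w_{k+2l}|\le|w_k|$, then $|w_k|\le|s_{K-1}|+|s_K|$. Otherwise, take the least such $l$ and set $I=\{k,k+2,\dots,k+2l-2\}$. For $i\in I$, (4) yields

$$\lambda|z_i|=(w_i-w_{i+2})(s_i-w_i)\le\lambda|s_i|-\tfrac12(w_i^2-w_{i+2}^2).$$

Hence $\sum_I|z_i|\le\sum_I|s_i|$, and so $l|w_k|\le\sum_I|w_i|\le2\sum_I|s_i|$. Thus $|w_k|\le2(\mathsf Ms)_k$. In both cases, we conclude with $|z_k|\le|s_k|+|w_k|$. $\square$

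### 3.2 Maximal regularity and asymptotic behavior

**Theorem 3.4** *Let $f$ and $g$ be in $\mathcal D$, let $\gamma\in\,]0,+\infty[$, let $((x_n,y_n))_{n\in\mathbb N}$ be generated by (2), and let $(\hat x,r)$ satisfy (7). Then, for every $N\ge1$,*

$$\sum_{n=N}^{2N}\big(\|x_{n+1}-x_n\|_p^p+\|y_n-y_{n-1}\|_p^p\big)\le C_p\Big(\frac{\|x_0-\hat x\|_p^p}{N^{p-1}}+\sum_{n=0}^{2N}\big(\|b_n\|_p^p+\|c_n-r\|_p^p\big)\Big). \tag{12}$$

*If $x_0$ is a fixed point of $\operatorname{prox}_{\gamma f}\operatorname{prox}_{\gamma g}$, then*

$$\sum_{n\in\mathbb N}\|x_{n+1}-x_n\|_p^p\le C_p\sum_{n\in\mathbb N}\big(\|b_n\|_p^p+\|c_n\|_p^p\big). \tag{13}$$

*Proof.* To derive (13) from (12), insert $N$ unperturbed steps at the beginning, take $(\hat x,r)=(x_0,0)$, and let $N\to+\infty$.

To prove (12), set $K=4N+2$ and

$$\mathcal E=K^{1-p}\|s_0\|_p^p+\sum_{k=1}^K\|e_k\|_p^p,\qquad R=\|s_0\|_p+\sum_{k=1}^K\|e_k\|_p.$$

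We may assume that $\mathcal E<+\infty$, and we must show that

$$\sum_{k=K/2}^K\|v_k\|_p^p\lesssim\mathcal E. \tag{14}$$

Fact 2.2 and Hölder's inequality give

$$\max_{0\le k\le K}\|s_k\|_p\le R\quad\text{and}\quad R^p\lesssim K^{p-1}\mathcal E. \tag{15}$$

This proves (14) for $N\le2$, so let $N\ge3$.

*Case 1: $p<2$.* Set $I_\lambda(x,y)=\int|x|\min\{|y|,\lambda\}\,d\mu$. For $\kappa>0$,

$$\int_0^\infty\lambda^{p-3}I_{\kappa\lambda}(x,y)\,d\lambda=\frac{\kappa^{2-p}}{(p-1)(2-p)}\int|x||y|^{p-1}d\mu. \tag{16}$$

Fix $\lambda>0$, and set $\tilde s_k=\tau_{K\lambda}(s_k)$ and $h(t)=\int_0^t\tau_{K\lambda}$. Lemma 2.3 with $w=0$ and $x=x'=s_k$ gives $f_k(\tilde s_k)\le\langle a_k\mid\tilde s_k\rangle$ for $k\ge1$. Since $h'$ is nondecreasing and $1$-Lipschitz,

$$(s_{k-1}-s_k)\tilde s_k\le h(s_{k-1})-h(s_k)-\tfrac12(\tilde s_k-\tilde s_{k-1})^2.$$

We insert (8) and sum over $k$. As $0\le h(t)\le|t|\min\{|t|,K\lambda\}$, we get

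$$\sum_{j=2}^K\Phi_j(\tilde s)\le2I_{K\lambda}(s_0,s_0)+2\sum_{k=1}^KI_{K\lambda}(e_k,s_k). \tag{17}$$

Now let $2\le j\le2N-2$ and apply Proposition 3.1 with $w_{j-1}=\tilde s_{j-1}$ and $w_j=\tilde s_j$. We have

$$\lambda\|z_j\|_1\le K^{-1}I_{K\lambda}(s_j,s_j)\quad\text{and}\quad\langle e_k\mid\omega_k\rangle\le\tfrac14\|\omega_k\|^2+I_\lambda(e_k,e_k).$$

Let $k\ge K/2$, so that $k-2>j$. At a point where $|v_k|>\lambda$, one of $z_k$ and $z_{k-2}$ is nonzero. By (4), one of $|\omega_k|$ and $|\omega_{k-2}|$ then equals $\lambda$. Setting $\nu(\lambda)=\sum_{k=K/2}^K\mu\{|v_k|>\lambda\}$, we deduce from (10) that

$$\lambda^2\nu(\lambda)\le2\sum_{k=j+1}^K\|\omega_k\|^2\le8\Big(\sum_{k=1}^KI_\lambda(e_k,e_k)+\Phi_j(\tilde s)+\frac{I_{K\lambda}(s_j,s_j)}K\Big).$$

There are at least $K/5$ values of $j$. Averaging over them and using (17), we obtain

$$\lambda^2\nu(\lambda)\lesssim\frac{I_{K\lambda}(s_0,s_0)}K+\sum_{k=1}^K\Big(I_\lambda(e_k,e_k)+\frac{I_{K\lambda}(e_k,s_k)}K+\frac{I_{K\lambda}(s_k,s_k)}{K^2}\Big).$$

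Multiply by $\lambda^{p-3}$ and integrate. By (16) and (15), the left-hand side of (14) is $\lesssim\sum_k\|e_k\|_p^p+K^{1-p}R^p\lesssim\mathcal E$.

*Case 2: $p\ge2$.* Fix $\lambda>0$ and define $w$ by (11). Set

$$\chi_k=(k-3)_+^p,\qquad\beta_k=\chi_{k+1}-\chi_k,\qquad\theta_k=\langle z_k\mid z_{k-1}\rangle.$$

Then $0\le\beta_k\lesssim k^{p-1}$ and $0\le\beta_{k+1}-\beta_k\lesssim k^{p-2}$. Multiply Proposition 3.2(i) by $\chi_k$ and sum by parts. Since $\chi_3=0$ and $\Theta_K=0$,

$$\frac12\sum_{k=4}^K\chi_k\|\zeta_k\|^2\le\sum_{k=4}^K\chi_k\langle e_k\mid\zeta_k\rangle+\sum_{k=3}^{K-1}\beta_k\Theta_k.$$

We bound $\Theta_k$ by Proposition 3.2(ii). Since $\langle\zeta_k\mid z_{k-1}\rangle=\theta_k-\theta_{k-1}$, $\beta_2=0$, and $\theta_{K-1}=0$,

$$-\sum_{k=3}^{K-1}\beta_k\langle\zeta_k\mid z_{k-1}\rangle=\sum_{k=2}^{K-2}(\beta_{k+1}-\beta_k)\theta_k\lesssim\sum_{k=1}^Kk^{p-2}\|z_k\|^2.$$

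The other terms from Proposition 3.2(ii) contribute $\lesssim\sum_kk^{p-1}\int|e_kz_k|\,d\mu$. Let $\Omega_k=\{z_k\ne0\}\cup\{z_{k-2}\ne0\}$, with $z_0=z_{-1}=0$. Both $z_k$ and $\zeta_k$ vanish outside $\Omega_k$, so Young's inequality yields

$$\sum_{k=4}^K\chi_k\|\zeta_k\|^2\lesssim\sum_{k=1}^Kk^{p-2}\int_{\Omega_k}\big(k^2e_k^2+z_k^2\big)\,d\mu. \tag{18}$$

Set $V_1=V_2=0$, $V_k=kv_k$ for $3\le k\le K$, and

$$X_k=k|e_k|+3(\mathsf Ms)_k+|s_{K-1}|+|s_K|,\qquad Y_k=(\mathsf MV)_k+(\mathsf MV)_{k+2}.$$

These functions do not depend on $\lambda$. By Lemma 3.3, $\Omega_k\subset\{Y_k>k\lambda\}$ and $k^2e_k^2+z_k^2\le X_k^2$. Moreover, $|\zeta_k|\ge(|v_k|-\lambda)_+$. Thus (18) gives

$$\sum_{k=4}^K\chi_k\int(|v_k|-\lambda)_+^2\,d\mu\lesssim\sum_{k=1}^Kk^{p-2}\int_{\{Y_k>k\lambda\}}X_k^2\,d\mu.$$

If $p>2$, multiply by $\lambda^{p-3}$ and integrate. If $p=2$, let $\lambda\downarrow0$. Write $[X]=(\sum_{k=1}^K\|X_k\|_p^p)^{1/p}$. The Hölder and Hardy–Littlewood inequalities give

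$$\sum_{k=4}^K\chi_k\|v_k\|_p^p\lesssim[X]^2[Y]^{p-2}\lesssim[X]^2[V]^{p-2}.$$

Since $k^p\le4^p\chi_k$ for $k\ge4$ and $\|V_3\|_p\lesssim[X]$, we get $[V]^p\lesssim[X]^2[V]^{p-2}+[X]^p$. As $[V]$ is finite by (15), $[V]\lesssim[X]$. Finally,

$$[X]^p\lesssim K^p\sum_{k=1}^K\|e_k\|_p^p+KR^p\lesssim K^p\mathcal E,$$

and (14) follows. $\square$

**Corollary 3.5** *In Theorem 3.4, suppose that $b_n=c_n=0$ for every $n$, and set $q=\max\{p,2\}$. Then, for every $n\in\mathbb N$:*

(i) $\displaystyle\|x_{n+1}-x_n\|_p\le C_p\Big(\|r\|_p+\frac{\|x_0-\hat x\|_p}{n+1}\Big)$.

(ii) *If $r=0$, then*
$$\|(y_n-x_n)-(\hat y-\hat x)\|_p+\|(y_n-x_{n+1})-(\hat y-\hat x)\|_p\le C_p\frac{\|x_0-\hat x\|_p}{(n+1)^{1/q}}.$$

*Proof.* (i): By Fact 2.2, $\|x_{n+1}-x_n\|_p$ is nonincreasing. Apply (12) with $N=\lfloor n/2\rfloor$ if $n\ge2$, and (15) otherwise.

(ii): We may assume that $\|s_0\|_p<+\infty$. Fact 2.2 gives $\|s_k\|_p\le\|(s_k+s_{k-1})/2\|_p$. By [3], there is $c_p>0$ such that

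$$\|(x+y)/2\|_p^q+c_p\|x-y\|_p^q\le(\|x\|_p^q+\|y\|_p^q)/2$$

for all $x$ and $y$ in $L^p$. Hence $\|s_k-s_{k-1}\|_p^q\lesssim\|s_{k-1}\|_p^q-\|s_k\|_p^q$. Adding these inequalities for $k=2n+1$ and $k=2n+2$, we obtain

$$\|s_{2n+1}-s_{2n}\|_p^q+\|s_{2n+2}-s_{2n+1}\|_p^q\lesssim\|s_0\|_p^{q-1}\|x_{n+1}-x_n\|_p.$$

Now use (i). $\square$

**Remark 3.6** We compare these statements with earlier work.

(i) When $r=0$, the vector $(\hat y-\hat x)/\gamma$ is the dual solution of [5, Theorem 4.6(iii)]. Corollary 3.5(ii) thus gives a rate for dual convergence in $L^p$.

(ii) For $p=2$, the steps of the unperturbed method are $o(1/n)$ when a fixed point exists, even without (1); see [6, section 3]. For $p\ne2$, the uniform convexity argument underlying the theory of strongly nonexpansive mappings [12] gives only $o(n^{-1/q})$.

(iii) For linear operators, Corollary 3.5(i) is the Ritt property and (13) is discrete maximal regularity; see [9], and [2] for products of linear projections in Banach spaces.

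(iv) The proof depends on the functions $\Phi_k$, and we make no claim for three or more resolvents. Nor do we treat different exponents in time and space.

### 3.3 Applications

Let $C$ and $D$ be nonempty closed convex subsets of $\mathcal H$ whose indicator functions satisfy (1). Examples are order intervals, cones of isotone functions, sets of functions with prescribed Lipschitz bounds, and ranges of conditional expectations. Suppose that $(\hat x,\hat y)\in C\times D$ realizes the distance between the two sets and that $x_0-\hat x\in L^p$. By Corollary 3.5, the alternating projections $x_{n+1}=P_CP_Dx_n$ satisfy

$$\|x_{n+1}-x_n\|_p=O(1/n)\quad\text{and}\quad\|(P_Dx_n-x_n)-(\hat y-\hat x)\|_p=O(n^{-1/q}).$$

The sets need not intersect.

As uniform bounds, the first rate is optimal for every $p$, and the second for $p\ge2$. To see this, let $\Omega$ consist of two atoms of masses $1-\varepsilon$ and $\varepsilon$. Let $C$ be the constant functions, let $D$ be the functions vanishing on the second atom, and take $x_0=1$ and $\hat x=0$. Then $x_n=(1-\varepsilon)^n$, so that

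$$\|x_{n+1}-x_n\|_p=\varepsilon(1-\varepsilon)^n\quad\text{and}\quad\|y_n-x_n\|_p=\varepsilon^{1/p}(1-\varepsilon)^n.$$

It suffices to choose $\varepsilon=1/(n+2)$.

## 4 The iteration of a single resolvent

When $g=0$, Lemma 2.3 is precise enough to produce the best constant.

### 4.1 Burkholder's function

For $(v,a)\in\mathbb R^2$, write $M=\max\{|v|,|a|\}$ and define

$$G_\lambda(v,a)=\begin{cases}-va,&\text{if }M\le\lambda;\\ \lambda^2-\lambda|v+a|,&\text{if }M\ge\lambda,\end{cases}\qquad H_\lambda(v,a)=G_\lambda(-v,a)-va,$$

$$B(v,a)=M^{p-1}\big(|v-a|-(p^*-1)|v+a|\big).$$

The two expressions for $G_\lambda$ agree when $M=\lambda$, and $|G_\lambda|\le3M^2$. The decomposition of $B$ in (ii) and (iii) below is known from martingale theory; see [23].

**Lemma 4.1** *The following hold.*

(i) *Let $a,\omega,z,z'$ be real numbers such that $|\omega|\le\lambda$ and $\omega z=\lambda|z|$. Then*
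$$G_\lambda(\omega+z-z',a)\le-\omega a-\lambda|z|+\lambda|z'|.$$

(ii) *If $p<2$, then $\displaystyle\int_0^\infty\lambda^{p-3}G_\lambda\,d\lambda=\frac{B}{p(2-p)}$ and $\displaystyle\int_0^\infty\lambda^{p-3}|G_\lambda|\,d\lambda\lesssim M^p$.*

(iii) *If $p>2$, then $\displaystyle\int_0^\infty\lambda^{p-3}H_\lambda\,d\lambda=\frac{B}{p(p-1)(p-2)}$ and $\displaystyle\int_0^\infty\lambda^{p-3}|H_\lambda|\,d\lambda\lesssim M^p$.*

(iv) $G_\lambda(v,a)\ge\lambda^21_{\{M>\lambda\}}-\lambda|v+a|$.

*Proof.* (i): The function $G_\lambda(\cdot,a)$ is $\lambda$-Lipschitz, so we may assume that $z'=0$. Set $v=\omega+z$. If $|\omega|=\lambda$, then $|v|\ge\lambda$ and

$$G_\lambda(v,a)\le\lambda^2-\omega(v+a)=-\omega a-\lambda|z|.$$

If $|\omega|<\lambda$, then $z=0$ and $v=\omega$. Equality holds when $|a|\le\lambda$. When $|a|>\lambda$, we have $G_\lambda(v,a)+va=(\lambda-v\operatorname{sign}a)(\lambda-|a|)\le0$.

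(ii) and (iii): Set $X=|v+a|$ and $Y=|v-a|$. Then $2M=X+Y$ and $-va=M(Y-X)/2$. Note that $H_\lambda=0$ for $\lambda\ge M$. Splitting at $\lambda=M$ gives the bounds on the absolute integrals. It also shows that the two integrals are, respectively,

$$\frac{M^{p-1}}2\Big(\frac{X+Y}p-\frac{2X}{p-1}+\frac{Y-X}{2-p}\Big)\quad\text{and}\quad\frac{M^{p-1}}2\Big(\frac{X+Y}p-\frac{2Y}{p-1}+\frac{Y-X}{p-2}\Big).$$

Collecting the coefficients of $X$ and $Y$ yields the identities.

(iv): If $M\le\lambda$, then $va\le\lambda|v+a|$. If $M>\lambda$, equality holds. $\square$

### 4.2 Sharp estimates

**Theorem 4.2** *Let $f\in\mathcal D$, $\gamma\in\,]0,+\infty[$, and $x_0\in\operatorname{Argmin}f$. For $1\le k\le K$, let $e_k\in\mathcal H$ and set*

$$x_k=\operatorname{prox}_{\gamma f}(x_{k-1}+e_k),\qquad v_k=x_k-x_{k-1},\qquad a_k=e_k-v_k\in\gamma\partial f(x_k).$$

*Then:*

(i) $\displaystyle\sum_{k=1}^K\|v_k-a_k\|_p^p\le(p^*-1)^p\sum_{k=1}^K\|e_k\|_p^p$.

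(ii) *For every $\lambda>0$, $\displaystyle\ \lambda\sum_{k=1}^K\mu\big\{\max\{|v_k|,|a_k|\}>\lambda\big\}\le\sum_{k=1}^K\|e_k\|_1$.*

*Proof.* We may take $\gamma=1$. Fix $\lambda>0$. Given a sequence $(w_k)$, we now write $\omega_k=w_k-w_{k-1}$ and $z_k=x_k-w_k$, so that $v_k=\omega_k+z_k-z_{k-1}$.

First set $w_0=x_0$ and $w_k=w_{k-1}+\tau_\lambda(x_k-w_{k-1})$. Lemma 4.1(i), together with Lemma 2.3 for $x=x'=x_k$, gives

$$\int G_\lambda(v_k,a_k)\,d\mu\le f(w_{k-1})-f(w_k)+\lambda\|z_{k-1}\|_1-\lambda\|z_k\|_1.$$

Since $z_0=0$ and $w_0$ minimizes $f$,

$$\sum_{k=1}^K\int G_\lambda(v_k,a_k)\,d\mu\le0. \tag{19}$$

In view of Lemma 4.1(iv), this proves (ii).

Next set $w_K=x_K$ and $w_{k-1}=w_k+\tau_\lambda(x_{k-1}-w_k)$. Lemma 4.1(i) with $(\omega,z,z')=(-\omega_k,z_{k-1},z_k)$ gives

$$\int H_\lambda(v_k,a_k)\,d\mu\le-\langle a_k\mid v_k-\omega_k\rangle+\lambda\|z_k\|_1-\lambda\|z_{k-1}\|_1.$$

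By (5), $\langle a_k\mid v_k-\omega_k\rangle\ge\big(f(x_k)-f(w_k)\big)-\big(f(x_{k-1})-f(w_{k-1})\big)$. Since $z_K=0$, summation yields

$$\sum_{k=1}^K\int H_\lambda(v_k,a_k)\,d\mu\le f(x_0)-f(w_0)-\lambda\|z_0\|_1\le0. \tag{20}$$

To prove (i), we may assume that every $e_k$ is in $L^p$. By Fact 2.2, so are $v_k$ and $a_k$. Integrate (19) against $\lambda^{p-3}d\lambda$ if $p<2$, and (20) if $p>2$. Lemma 4.1(ii)&(iii) and Fubini's theorem give $\sum_k\int B(v_k,a_k)\,d\mu\le0$, and (i) follows from Fact 2.4(i). For $p=2$, (i) reduces to $\sum_k\langle a_k\mid v_k\rangle\ge f(x_K)-f(x_0)\ge0$. $\square$

We now pass to continuous time.

**Theorem 4.3** *Let $f\in\mathcal D$, $T>0$, $Q=\,]0,T[\,\times\Omega$, $e\in L^2(Q)$, and $u_0\in\overline{\operatorname{dom}}\,f$. Let $u$ be the solution of (3) with $u(0)=u_0$, and set $a=e-u'$.*

(i) *If $u_0\in\operatorname{Argmin}f$, then*
$$\|u'-a\|_{L^p(Q)}\le(p^*-1)\|e\|_{L^p(Q)}. \tag{21}$$
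*In particular, $\|u'\|_{L^p(Q)}$ and $\|a\|_{L^p(Q)}$ are at most $(p^*/2)\|e\|_{L^p(Q)}$.*

(ii) *If $u_0\in\operatorname{Argmin}f$ and $\lambda>0$, then the subset of $Q$ on which $\max\{|u'|,|a|\}>\lambda$ has measure at most $\|e\|_{L^1(Q)}/\lambda$.*

(iii) *If $\hat a\in\partial f(\hat u)$, then*
$$\|u'\|_{L^p(]T/2,T[\times\Omega)}\le C_p\big(T^{1/p-1}\|u_0-\hat u\|_p+\|e-\hat a\|_{L^p(Q)}\big).$$

(iv) *If $e=0$ and $\hat a\in\partial f(\hat u)$, then, for almost every $t$,*
$$\|u'(t)\|_p\le C_p\Big(\|\hat a\|_p+\frac{\|u_0-\hat u\|_p}t\Big).$$

*Proof.* Let $u_\gamma$ be as in Fact 2.5(ii), and let $e_\gamma$ be obtained by averaging $e$ over each interval $]n\gamma,(n+1)\gamma[$. Then $e_\gamma\to e$ in $L^2(Q)$, and averaging increases neither the $L^p$ norm nor the $L^1$ norm.

(i) and (ii): The subgradient inequality at each step gives

$$\int_0^T\|u_\gamma'\|^2\le\int_0^T\langle e\mid u_\gamma'\rangle+f(u_0)-f(u_\gamma(T)).$$

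Thus $(u_\gamma')$ is bounded in $L^2(Q)$, and it converges weakly to $u'$. Lower semicontinuity and (6) yield $\limsup\int_0^T\|u_\gamma'\|^2\le\int_0^T\|u'\|^2$, so the convergence is strong. By Theorem 4.2, both estimates hold for the pair $(u_\gamma',e_\gamma-u_\gamma')$. Pass to a subsequence that converges almost everywhere and apply Fatou's lemma.

(iii): Apply (12) with $g=0$, $b_n=0$, $c_n=\int_{n\gamma}^{(n+1)\gamma}e$, $(\hat x,r)=(\hat u,\gamma\hat a)$, and $\gamma=T/(2N+1)$. Multiply by $\gamma^{1-p}$. Since $T/3\le N\gamma\le T/2$, this is the asserted bound for $u_\gamma'$. When the bound is finite, a subsequence converges weakly in $L^p(]T/2,T[\times\Omega)$, and Fact 2.5(ii) identifies the limit as $u'$.

(iv): By Corollary 3.5(i), for $0<t<t+h\le T$,

$$\|u_\gamma(t+h)-u_\gamma(t)\|_p\le C_ph\big(\|\hat a\|_p+\|u_0-\hat u\|_p/t\big).$$

The function $\|\cdot\|_p$ is lower semicontinuous on $\mathcal H$. Let $\gamma\to0$, divide by $h$, and let $h\to0$. $\square$

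**Remark 4.4** Theorem 4.3 has several antecedents.

(i) For $p=2$, the estimates go back to Brézis [10, 11]; see also [1]. For quadratic $f\in\mathcal D$, item (iv) is Stein's analyticity theorem [24]. Item (i), with an unspecified constant, is then the case of equal exponents and positive semigroups in Lamberton's theorem [21].

(ii) If $f$ is homogeneous of degree different from $2$, a bound of order $1/t$ is due to Bénilan and Crandall [7, 8]. Its constant blows up as the degree tends to $2$. We know of no earlier proof of (i) or (iv) for general $f\in\mathcal D$ and $p\ne2$.

(iii) If $u_0$ is not a minimizer but $a_0\in\partial f(u_0)$, then (i) and (ii) apply to $f-\langle a_0\mid\cdot\rangle$ and $e-a_0$.

(iv) The forward sequences $(w_k)$ discretize the inclusion $w'\in\lambda\operatorname{sign}(u-w)$. They are related to the time regularization of Landes [22] and to Lipschitz truncation [20].

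### 4.3 Applications

Let $\Omega\subset\mathbb R^d$ be any bounded open set, let $1<m<+\infty$, and let $e\in L^2(Q)\cap L^p(Q)$. By Example 2.1(ii) and Theorem 4.3(i), the solution of

$$u_t-\operatorname{div}\big(|\nabla u|^{m-2}\nabla u\big)=e$$

with zero initial and boundary values satisfies

$$\max\Big\{\|u_t\|_{L^p(Q)},\ \big\|\operatorname{div}\big(|\nabla u|^{m-2}\nabla u\big)\big\|_{L^p(Q)}\Big\}\le\frac{p^*}2\|e\|_{L^p(Q)}.$$

For the case $p=2$, see [15]. The constant does not depend on $m$, $d$, or $\Omega$. The same bound holds for $u_t$ and $e-u_t$ for every lower semicontinuous energy in Example 2.1(ii) with $F(\cdot,0)=0$, however degenerate $F$ is and however rough its dependence on $\xi$.

Finally, we show that the constant in (21) is optimal even for the heat equation.

**Corollary 4.5** *For every $d\ge1$, the least constant $C$ such that*

$$\|u_t+\Delta u\|_p\le C\|u_t-\Delta u\|_p \tag{22}$$

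*for all real $u\in C_c^\infty(\mathbb R\times\mathbb R^d)$ is $p^*-1$. Consequently, the constants in (21) and in Theorem 4.2(i) cannot be lowered.*

*Proof.* Theorem 4.3(i), applied to the Dirichlet integral, gives (22) with $C=p^*-1$. For the converse, we use the standard device of rapidly increasing frequencies, as in [17].

Let $Q_0=\,]0,1[^{1+d}$, and let $\mathcal P$ be the subspace of $L^p(Q_0)^2$ formed by the pairs $(u_t,-\Delta u)$ with $u\in C_c^\infty(Q_0)$. Let $\rho$ be the $1$-periodic function equal to $1$ on $[0,1/2[$ and to $-1$ on $[1/2,1[$. We claim that, for every bounded measurable $\phi$ on $Q_0$, the distances from

$$\big(\phi\,\rho(Nt),0\big)\quad\text{and}\quad\big(0,\phi\,\rho(N\xi_1)\big)$$

to $\mathcal P$ tend to $0$ as the integer $N$ tends to $+\infty$. Indeed, approximate $\phi$ in $L^p$ by $\tilde\phi\in C_c^\infty(Q_0)$. Then approximate $\rho$ in $L^p(0,1)$ by $\psi'$ in the first case and by $-\psi''$ in the second, where $\psi$ is smooth and $1$-periodic. These errors are bounded independently of $N$. The functions $u=N^{-1}\tilde\phi\,\psi(Nt)$ and $u=N^{-2}\tilde\phi\,\psi(N\xi_1)$ produce the approximating pairs up to $O(1/N)$, which proves the claim.

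Now take $(\phi_j)$ and $(\varepsilon_j)$ as in Fact 2.4(ii). Set $\rho_j=\rho(N_jt)$ if $\varepsilon_j=1$ and $\rho_j=\rho(N_j\xi_1)$ if $\varepsilon_j=-1$, where $N_1<N_2<\cdots$ are powers of $2$. These are independent symmetric signs on $Q_0$. If the $N_j$ are chosen successively large, the pair

$$(v,a)=\Big(\sum_{\varepsilon_j=1}d_j,\ \sum_{\varepsilon_j=-1}d_j\Big)$$

is arbitrarily close to $\mathcal P$, while its distribution does not depend on the $N_j$. Since $v+a=\sum d_j$ and $v-a=\sum\varepsilon_jd_j$, (22) implies that $\|\sum\varepsilon_jd_j\|_p\le C\|\sum d_j\|_p$. By Fact 2.4(ii), $C\ge p^*-1$.

The last assertion follows because (21) was derived from Theorem 4.2(i) with no loss in the constant. $\square$
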